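# WHEN ONE PASS OF STOCHASTIC SUBGRADIENTS REPRODUCES THE EMPIRICAL MINIMIZER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a finite convex function on $\mathbb R^n$ be given as an expectation, with subgradient noise that is nondegenerate and mean-square continuous at the minimum point. The empirical minimizer of $N$ samples has a limit law at the rate $N^{-1/2}$ exactly when there is a positive definite second epi-derivative $\varphi$. We determine those $\varphi$ for which a method seeing one subgradient per sample can reproduce the empirical minimizer up to $o_P(N^{-1/2})$, on all problems having this $\varphi$ and a Hölder remainder. The condition is that every Lipschitz increment $\varphi(\cdot+\ell)-\varphi$ be affine. A single method, a stochastic $\mathcal{VU}$-scheme which is not told $\varphi$, succeeds in all these cases. The condition holds whenever a maximum of finitely many convex $C^2$ functions has quadratic growth, without strict complementarity or uniqueness of multipliers. It fails for a maximum eigenvalue function of two variables.

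## 1. Introduction

This paper compares two ways of minimizing a convex expectation $f=\mathbb E F(\cdot,\omega)$ from independent samples $\omega_1,\dots,\omega_N$, a subject studied in [3], [4], [6], [14] and [20], among other works.

The first way is to keep the samples and compute an *empirical minimizer* $p_N^*$, which minimizes $\sum_kF(\cdot,\omega_k)$. Its limit law is known in great generality [7], [9], [17], and need not be Gaussian when strict complementarity fails. The second way is stochastic approximation: each sample supplies one subgradient at one point and is then lost. We say that such a method, with output $p_N$, *matches* the empirical minimizer if

$$\sqrt N\,(p_N-p_N^*)\to0\quad\text{in probability.}\tag{1.1}$$

For smooth problems with a Hölder remainder, averaging achieves (1.1) [14]; see [6] for finite-sample comparisons. The nonsmooth extensions in [4] and [3] rest on an active manifold and strict complementarity, and their limits are Gaussian. In that setting convexity can be dispensed with [3], and Berry–Esseen bounds are available [2]. For arbitrary convex functions, [20] gives local lower bounds on rates and attains them, up to logarithms, in dimension one. A logarithmic worst-case gap between the two ways of using samples is found in [5]. We know of no earlier result deciding when (1.1) is possible for a degenerate problem.

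Our starting point is the conceptual Algorithm 4.5 of Lemaréchal, Oustry and Sagastizábal [10], in which a $\mathcal V$-step reaches the ridge of $f$ and a Newton step follows. Two observations make it relevant here.

– It has the form of Le Cam's one-step estimator ([19, §5.7]; see [1] for a version with a known nonsmooth term). The Newton step cancels the error of the starting point along the directions in which the second-order model of $f$ is quadratic. These form a subspace $\mathcal Q$.

– Kinks can be located with few samples. In fact, $o(N)$ samples determine the minimum point up to $o(N^{-1/2})$, modulo the subspace $\mathcal L$ along which the subdifferential of the model is Lipschitzian.

One always has $\mathcal Q\subset\mathcal L$. Our main result, Theorem 5.2, is the following. *Under assumptions (1.2) and (1.3) below, some method matches the empirical minimizer on all problems with a given positive definite second-order model and a Hölder remainder if and only if $\mathcal Q=\mathcal L$. One method serves for all such models.*

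The subspaces are defined in §2 and the method is built in §3. In §4 we examine exact penalties, where $\mathcal Q=\mathcal L$ always holds, and eigenvalue optimization, where it can fail. The impossibility result is in §5. All statements are asymptotic, for a fixed problem.

Our notation is that of [15] and [16]. We write $\Pi_A$ for the projection onto a closed convex set $A$, $C^\circ$ for the polar of a cone $C$, and $B(0,r)$ for a closed ball. The symbols $O_P$ and $o_P$ refer to $N\to\infty$. We assume throughout:

> (1.2) Each $F(\cdot,\omega)$ is finite and convex on $\mathbb R^n$, each $F(x,\cdot)$ is integrable, and $f$ has a minimum point $\bar p$ in the interior of a known compact convex set $K$.

The oracle is a measurable selection $G(x,\omega)\in\partial F(x,\omega)$. Put $g(x):=\mathbb EG(x,\omega)\in\partial f(x)$ and $\nu:=G-g$. We also assume:

> (1.3) $\mathbb E\|G(x,\omega)\|^2\le\Gamma^2<\infty$ on $K$; $\ \mathbb E\|\nu(x,\omega)-\nu(\bar p,\omega)\|^2\to0$ as $x\to\bar p$; and the covariance $\Sigma$ of $\nu(\bar p,\omega)$ is invertible.

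A *method* knows $K$ and $N$. It chooses $x_1,\dots,x_N\in K$ successively, possibly at random, and learns only $Y_k:=G(x_k,\omega_k)$. The point $p_N^*$ is any measurable empirical minimizer over $K$. Finally, we set

$$t:=N^{-1/2},\qquad Z_N:=t\sum_{k=1}^N\nu(\bar p,\omega_k),$$

so that $Z_N$ converges in law to $\mathcal N(0,\Sigma)$.

## 2. The second-order model

### 2.1. Definition and basic properties

For $r>0$, consider the convex function $f_r(y):=[f(\bar p+ry)-f(\bar p)]/r^2$.

**Definition 2.1.** We say that $f$ has the *model* $\varphi$ if $f_r$ epi-converges to $\varphi$ as $r\downarrow0$, and $\varphi(y)>0$ for $y\ne0$. □

Thus $2\varphi$ is the second epi-derivative of $f$ at $\bar p$ for the subgradient $0$. The function $\varphi$ is closed, convex and positively homogeneous of degree 2. It vanishes at $0$ and may take the value $+\infty$. By compactness of the unit sphere and convexity, there is $c>0$ with

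$$\varphi(y)\ge c\|y\|^2\ \text{ on }\mathbb R^n,\qquad f(x)-f(\bar p)\ge c\|x-\bar p\|^2\ \text{ on }K.\tag{2.1}$$

Hence $h:=\varphi^*$ is finite. Let $\Psi(s)$ be the shortest element of $\partial h(s)$. Since $\partial h$ is single-valued and continuous at almost every point, and $\Sigma$ is invertible,

$$X_N\in\partial h(-Z_N+o_P(1))\quad\Longrightarrow\quad X_N=\Psi(-Z_N)+o_P(1).\tag{2.2}$$

For $\mu>0$, let $P_\mu(y)$ be the minimizer of $\varphi+\frac\mu2\|\cdot-y\|^2$, and define $P^r_\mu(y)$ in the same way from $f_r$. We drop the index $\mu$ when it equals 1. These mappings vanish at $0$ and are firmly nonexpansive, and $P_\mu$ is positively homogeneous. The graph $\mathcal G$ of $\partial\varphi$ is the cone of all pairs $(P(y),y-P(y))$. The graph $\mathcal G_r$ of $\partial f_r$ is obtained likewise from $P^r$.

We use two standard facts about nonnegative closed convex functions vanishing at $0$ [16, Chapters 7 and 12]. Every sequence of them has an epi-convergent subsequence, and epi-convergence is equivalent to locally uniform convergence of the proximal mappings. In particular, if $f$ has a model, then

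$$\sup_{\|y\|\le1}\|P^r(y)-P(y)\|=O(\theta(r))\tag{2.3}$$

for some positive nondecreasing $\theta$ with $\theta(0+)=0$. We then say that $f$ has *remainder* $\theta$. The remainder is *Hölder* if one can take $\theta(r)=r^\beta$ for some $\beta>0$. This is automatic for semialgebraic $f$, since the left-hand side of (2.3) is then a semialgebraic function tending to $0$.

**Definition 2.2.** Let $C$ be the closure of $\operatorname{dom}\varphi$. Consider the relation

$$\varphi(\cdot+\ell)=\varphi+d,\qquad d:\mathbb R^n\to\mathbb R.\tag{2.4}$$

(i) $\mathcal L$ is the set of those $\ell$ for which (2.4) holds with a globally Lipschitzian $d$.

(ii) $\mathcal Q$ is the set of those $\ell$ for which (2.4) holds with an affine $d$. □

**Proposition 2.3.** *Let $f$ have the model $\varphi$.*

(i) *$\mathcal Q\subset\mathcal L\subset C\cap-C$, and these sets are subspaces.*

(ii) *There is a linear mapping $H:\mathcal Q\to\mathbb R^n$ such that the translations leaving $\mathcal G$ invariant form the subspace*
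$$\mathcal T=\{(\ell,H\ell+v):\ \ell\in\mathcal Q,\ v\in C^\perp\}.$$

(iii) *For $\ell\in\mathcal L$ there is $\kappa$ such that $\partial\varphi(y+a\ell)\subset\partial\varphi(y)+B(0,\kappa|a|)$ for all $y$ and all real $a$.*

(iv) *If $\zeta$ is uniform on the unit sphere, then $\bar w:=\mathbb E\,\Pi_C(\zeta)$ satisfies $\bar w\in\operatorname{ri}C$ and $-\bar w\in\operatorname{ri}C^\circ$.*

*Proof.* (i) Both $\mathcal Q$ and $\mathcal L$ are additive groups. For $a>0$, (2.4) gives

$$\varphi(\cdot+a\ell)=\varphi+a^2d(\cdot/a),\tag{2.5}$$

so they are subspaces. Evaluating (2.4) at $0$ shows that $\mathcal L\subset\operatorname{dom}\varphi$.

(ii) The translations preserving the cone $\mathcal G$ form a group and a cone, hence a subspace. A closed convex function is determined up to a constant by its subdifferential. Therefore $(\ell,e)$ preserves $\mathcal G$ exactly when (2.4) holds with an affine $d$ of gradient $e$. For given $\ell\in\mathcal Q$, this determines $e$ modulo $C^\perp$. Take for $H\ell$ the choice lying in $\operatorname{span}C$.

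(iii) Let $\kappa$ be a Lipschitz constant of $d$. By (2.5) and a translation, $\varphi(\cdot+a\ell)$ is the sum of $\varphi$ and a $\kappa|a|$-Lipschitzian function, whatever the sign of $a$. If $s\in\partial\varphi(y+a\ell)$, then $s$ is a subgradient at $y$ of $\varphi+\kappa|a|\,\|\cdot-y\|$. Apply the sum rule.

(iv) If $\bar w\notin\operatorname{ri}C$, some linear form is nonnegative on $C$, not identically zero there, and zero at $\bar w$. By continuity it vanishes at $\Pi_C(\zeta)$ for every unit $\zeta$, hence on $C$. This is a contradiction. Moreau's decomposition gives $-\bar w=\mathbb E\,\Pi_{C^\circ}(\zeta)$, so the same argument applies to $C^\circ$. □

Since $f'(\bar p;\cdot)$ vanishes on $C$, the three subspaces in (i) lie in the space $\mathcal U$ of [10].

### 2.2. The empirical minimizer

The next result shows that Definition 2.1 describes exactly the problems having a limit law at the rate $N^{-1/2}$. Its direct part is classical under various hypotheses [7], [9], [17]. We give a proof under ours.

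**Proposition 2.4.** *Assume (1.2) and (1.3). Then $X_N:=(p_N^*-\bar p)/t$ converges in law if and only if $f$ has a model. In this case $X_N=\Psi(-Z_N)+o_P(1)$.*

*Proof.* Suppose first that $f_t$ epi-converges to some $\varphi$ along a subsequence, and fix $\sigma\in\partial\varphi(y)$. The pair $(y,\sigma)$ is a limit of points of $\mathcal G_t$. Every subgradient of $f_t$ is a convex combination of $n+1$ limits of nearby gradients [15, Theorem 25.6]. We can therefore choose differentiability points $y^i$ of $f_t$, with gradients $\sigma^i$, and convex weights $\lambda_i$, all depending on $N$, such that

$$y^i\to y,\qquad\sum_i\lambda_i\sigma^i\to\sigma,\qquad\sum_i\lambda_i\langle\sigma^i,y^i\rangle\to\langle\sigma,y\rangle .$$

By (1.3), the empirical mean of the $G(\bar p+ty^i,\omega_k)$ equals $t(\sigma^i+Z_N+o_P(1))$. It is a subgradient of the empirical objective, so its scalar product with $X_N-y^i$ is nonpositive. Averaging over $i$ gives

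$$\langle\sigma+Z_N,X_N-y\rangle\le o_P(1)(1+\|X_N\|).\tag{2.6}$$

Apply this on a countable dense subset of the graph of $\partial\varphi$. By maximal monotonicity, every limit in law $(X,Z)$ of $(X_N,Z_N)$ satisfies $X\in\partial\varphi^*(-Z)$ almost surely.

Let $f$ have the model $\varphi$. Since $h$ is finite, we may take for $\sigma$ in (2.6) the coordinate vectors multiplied by $\pm R$. This bounds $X_N$ in probability on the event $\|Z_N\|\le R/(2\sqrt n)$. As $R$ is arbitrary, $X_N$ is tight. Every limit satisfies $X=\Psi(-Z)$, and the continuous mapping theorem gives the expansion.

Conversely, let $X_N$ converge in law, and let $\varphi$ be any subsequential epi-limit of $f_t$. Then $\varphi^*$ has subgradients almost everywhere, so it is finite, and $\nabla\varphi^*$ carries $\mathcal N(0,\Sigma)$ to the limit law. A gradient of a convex function carrying a given absolutely continuous probability to a given probability is unique almost everywhere [11]. Since $\varphi^*(0)=0$, the function $\varphi$ is unique. Consecutive values of $t$ have ratio tending to 1, so $f_r$ epi-converges to $\varphi$ as $r\downarrow0$. Finally, $\varphi$ is homogeneous and has a finite conjugate, so it is positive away from $0$. □

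## 3. A stochastic $\mathcal{VU}$-scheme

In this section $f$ has a model and remainder $\theta$. Choose integers $M=M_N\to\infty$ such that

$$M^k\big(N^{-1}+\theta(N^{-1/5})\big)\to0\quad\text{for every }k.\tag{3.1}$$

This is always possible, and $M=\lceil\log N\rceil$ works for all Hölder remainders. The methods below depend on the problem only through this choice. We call a quantity *negligible* if it is $O_P(M^{-k})$ for every $k$.

### 3.1. Two subgradient runs

We use two standard recursions. Each starts anywhere in $K$, consumes $j$ fresh samples and returns $x_{j+1}$:

$$\begin{aligned}\operatorname{Min}(m,j):&\quad x_{k+1}=\Pi_K\Big(x_k-\frac mkY_k\Big),\\ \operatorname{Prox}(x,\mu,j):&\quad x_{k+1}=\Pi_K\Big(x_k-\frac{Y_k+\mu(x_k-x)}{\mu k}\Big).\end{aligned}$$

**Lemma 3.1.** (i) *There is $c'$ such that $\mathbb E\|\operatorname{Min}(m,j)-\bar p\|^2\le c'm/j$ for all $m\ge1/c$ and all $j$.*

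(ii) *If the minimizer $x^*$ of $f+\frac\mu2\|\cdot-x\|^2$ is interior to $K$, then*
$$\mathbb E\|\operatorname{Prox}(x,\mu,j)-x^*\|^2\le\frac{4\Gamma^2}{\mu^2j}.$$

*Proof.* (i) By (2.1), $u_k:=\mathbb E\|x_k-\bar p\|^2$ satisfies
$$u_{k+1}\le(1-2cm/k)u_k+m^2\Gamma^2/k^2.$$
Put $c':=\max\{\Gamma^2/c,\,3c(\operatorname{diam}K)^2\}$. The bound $u_k\le c'm/k$ is clear for $k\le3cm$. If it holds for some $k\ge2cm$, then $u_{k+1}\le c'm(1/k-cm/k^2)\le c'm/(k+1)$.

(ii) The vector $g^*:=\mu(x-x^*)$ lies in $\partial f(x^*)$, so $\|g^*\|\le\Gamma$. Before projection, the new error is
$$(1-1/k)(x_k-x^*)-(Y_k-g^*)/(\mu k).$$
By monotonicity of $\partial f$, $u_k:=\mathbb E\|x_k-x^*\|^2$ satisfies $k^2u_{k+1}\le(k-1)^2u_k+4\Gamma^2/\mu^2$. Sum over $k$. □

Because the model is homogeneous, it can be explored at the coarse scale $\tau:=N^{-1/4}$, where the noise hardly matters. The numerical delta method [8] rests on the same idea. Put $j_0:=\lceil N^{3/4}\rceil$, compute $p^\circ:=\operatorname{Min}(M,j_0)$, and define

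$$\widehat P_\mu(y):=\frac{\operatorname{Prox}(p^\circ+\tau y,\mu,j_0)-p^\circ}{\tau}.$$

Each evaluation of $\widehat P$ uses new samples.

**Lemma 3.2.** *Fix $k$, and let $r$ be $t$ or $\tau$.*

(i) *The points of $\mathcal G_r$ of norm at most $M^k$ are at uniformly negligible distance from $\mathcal G$, and conversely.*

(ii) *$P^r_\mu(y)-P_\mu(y)$ is negligible, uniformly for $\|y\|,\mu,1/\mu\le M^k$.*

(iii) *If $\widehat P_\mu(y)$ is evaluated at $O(MN^{1/8})$ such pairs $(\mu,y)$, each possibly depending on earlier answers, then the largest error $\|\widehat P_\mu(y)-P_\mu(y)\|$ is negligible.*

*Proof.* (i) Since $P^r(y)=RP^{rR}(y/R)$, (2.3) bounds $P^r-P$ on $B(0,R)$ by $O(R\theta(rR))$. Take $R=2M^k$, note that $rR\le N^{-1/5}$ for large $N$, and use the parametrizations of the two graphs.

(ii) Let $x=P^r_\mu(y)$. By (i), the point $(x,\mu(y-x))\in\mathcal G_r$ is negligibly close to some $(x',s')\in\mathcal G$. Then $x'=P_\mu(x'+s'/\mu)$, and $x'+s'/\mu-y$ is negligible.

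(iii) The vector $b:=(p^\circ-\bar p)/\tau$ is negligible by Lemma 3.1(i). An exact proximal point would give the value $P^\tau_\mu(y+b)-b$, to which (ii) applies. On the event $\|b\|\le1$, the exact proximal points are interior to $K$ for large $N$. On that event, Lemma 3.1(ii) bounds the sum of the remaining mean square errors by $O(M^{2k+1}N^{-1/8})$. □

### 3.2. The scheme and its $\mathcal U$-step

The scheme has an integer parameter $m\le M$. Its $\mathcal V$-step will be specified in §3.3 and §3.4.

**Algorithm 3.3.** Put $j_1:=\lceil N/m\rceil$ and $N':=N-(n+2)j_1$.

*Initialization.* Compute $p^\circ$. Draw $\zeta_1,\dots,\zeta_M$ independently and uniformly on the unit sphere, and set
$$w:=\frac1M\sum_i\widehat P_M(\zeta_i),\qquad p:=\operatorname{Min}(m,j_1).$$

*$\mathcal V$-Step.* Compute a point $p'$, using at most $nj_1$ samples.

*Measurement.* From $x_1:=\Pi_K(p'+tw/m)$, make $N'$ steps
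$$x_{k+1}=\Pi_K\Big(x_k-\frac{Y_k}{m^8N}\Big),\qquad\text{and set}\quad S:=\frac1{tN'}\sum_{k=1}^{N'}Y_k .$$

*$\mathcal U$-Step.* With $\mu:=m^{-3}$, return $p_N:=p'+t\,\widehat P_\mu(-S/\mu)$.

The coarse runs, including those of §3.4, use $O(MN^{7/8})$ samples, which is at most $j_1$ for large $N$. If $N$ or $m$ is too small for the budget to be met, the output is arbitrary.

The shift $tw/m$ moves the measurement into the relative interior of $C$. This prevents $S$ from collecting an unknown normal vector to the relative boundary of $C$.

**Theorem 3.4.** *Let $m=m_N\le M$ be deterministic and tend to infinity. Suppose that the $\mathcal V$-step satisfies, for some $\ell$ determined before the measurement,*

$$\frac{p'-\bar p}{t}=\ell+O_P(m^{-6}),\qquad\ell\in\mathcal Q,\qquad\ell=O_P(m^2).\tag{3.2}$$

*Then $(p_N-\bar p)/t=\Psi(-Z_N)+o_P(1)$, and so (1.1) holds.*

*Proof.* During the measurement, write $X_k:=(x_k-\bar p)/t$ and $\sigma_k:=g(x_k)/t$, so that $(X_k,\sigma_k)\in\mathcal G_t$. Put $\lambda:=m^8$.

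*(a) The starting point.* By Lemma 3.2(iii), $w$ differs negligibly from
$$w':=\frac1M\sum_iP_M(\zeta_i)\in\operatorname{dom}\varphi.$$
The functions $\varphi/M$ epi-converge to the indicator of $C$, so $P_M\to\Pi_C$ uniformly on the sphere. Hence $w'\to\bar w$ in probability. Since $\bar w\in\operatorname{ri}C=\operatorname{ri}\operatorname{dom}\varphi$, we have:

> (3.3) On a neighborhood of $\bar w$ in $\operatorname{span}C$, the set $\partial\varphi$ is nonempty and its projection onto $\operatorname{span}C$ is uniformly bounded.

By homogeneity and Proposition 2.3(ii), with probability tending to 1, $\varphi$ has at $\ell+w'/m$ a subgradient $H\ell+O(1/m)$. Lemma 3.2(i) then provides $(z_0,\sigma_0)\in\mathcal G_t$ with

$$X_1-z_0=O_P(m^{-6}),\qquad\|z_0\|+\|\sigma_0\|=O_P(m^2).$$

We condition on the past. After discarding an event of arbitrarily small probability, we may assume that these bounds hold with fixed constants.

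*(b) The iterates hardly move.* Put $a_k:=\langle\sigma_k-\sigma_0,X_k-z_0\rangle\ge0$ and $u_k:=\mathbb E\|X_k-z_0\|^2$. Let $u'_{k+1}\ge u_{k+1}$ be the corresponding quantity before projection. Expand the square, and use
$$2\|\sigma_0\|\|X_k-z_0\|/\lambda\le\|X_k-z_0\|^2+\|\sigma_0\|^2/\lambda^2.$$
This gives
$$u'_{k+1}+\frac{2\,\mathbb Ea_k}{N\lambda}\le\Big(1+\frac1N\Big)u_k+\frac{\Gamma^2+\|\sigma_0\|^2}{N\lambda^2}.$$
Iterating, and then summing, we obtain

$$\max_k(u_k+u'_{k+1})=O(m^{-12}),\qquad\frac1{N'}\sum_k\mathbb Ea_k=O(m^{-4}).\tag{3.4}$$

In the present coordinates, the boundary of $K$ is at distance of order $\sqrt N$ from $z_0$. By Chebyshev's inequality and a union bound, some projection is active with probability only $O(m^{-12})$. When none is active, $X_1-X_{N'+1}=N'S/(N\lambda)$. Hence $S=O_P(m^2)$.

Let $\bar X$ and $\bar\sigma$ be the averages of the $X_k$ and the $\sigma_k$. The martingale differences $\nu(x_k,\omega_k)-\nu(\bar p,\omega_k)$ tend to $0$ in mean square, uniformly in $k$, by (1.3) and (3.4). Since $N'/N\to1$, it follows that

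$$S=\bar\sigma+Z_N+o_P(1).\tag{3.5}$$

*(c) The mean subgradient.* Choose $(z,\sigma)\in\mathcal G_t$ with $z+\sigma=\bar X+\bar\sigma$. Averaging the inequalities $\langle\sigma_k-\sigma,X_k-z\rangle\ge0$ yields

$$\begin{aligned}\|\bar X-z\|^2&\le\frac1{N'}\sum_k\langle\sigma_k-\bar\sigma,X_k-\bar X\rangle\\&=\frac1{N'}\sum_ka_k-\langle\bar\sigma-\sigma_0,\bar X-z_0\rangle=O_P(m^{-4}).\end{aligned}$$

By Lemma 3.2(i), there is therefore $(z',\sigma')\in\mathcal G$ with
$$z'=\ell+w'/m+O_P(m^{-2}),\qquad\sigma'=\bar\sigma+o_P(1).$$
Now $m(\sigma'-H\ell)\in\partial\varphi(m(z'-\ell))$, and $m(z'-\ell)\to\bar w$ in probability. From (3.3) and (3.5) we conclude that

$$S=Z_N+H\ell+v+o_P(1)\quad\text{for some }v\in C^\perp.\tag{3.6}$$

*(d) The Newton step.* Let $X:=P_\mu(-S/\mu)$, so that $-S-\mu X\in\partial\varphi(X)$. By (2.1), $\|X\|\le\|S\|/c$, hence $\mu X=O_P(1/m)$. Translating by $(\ell,H\ell+v)\in\mathcal T$ and using (3.6), we find
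$$X+\ell\in\partial h(-Z_N+o_P(1)).$$
On the other hand, $(p_N-\bar p)/t=\ell+X+o_P(1)$ by (3.2) and Lemma 3.2(iii). Apply (2.2) and Proposition 2.4. □

### 3.3. An explicit $\mathcal V$-step

Proximal points serve as $\mathcal V$-steps in the deterministic algorithm of [12]. Here we first displace the center along $-w$, which drives the proximal point into the lineality space of $C$.

**Theorem 3.5.** *Assume (1.2), (1.3) and (3.1), and let the model satisfy $\mathcal Q=C\cap-C$. Then Algorithm 3.3, with $m:=M$ and*

$$p':=\operatorname{Prox}(p-m^2tw,\ m^7,\ j_1),\tag{3.7}$$

*matches the empirical minimizer.*

*Proof.* Put $\mu:=m^7$ and $y:=(p-\bar p)/t-m^2w$. Lemma 3.1(i) gives $(p-\bar p)/t=O_P(m)$, so $y/m^2\to-\bar w$ in probability. By Lemmas 3.1(ii) and 3.2(ii),
$$(p'-\bar p)/t=P_\mu(y)+O_P(m^{-13/2}).$$

The linear mapping $(\ell,e)\mapsto\ell+H\ell/\mu+e$ on $\mathcal Q\times\mathcal Q^\perp$ tends to the identity of $\mathbb R^n$. For large $N$, we can thus write $y=\ell+H\ell/\mu+e$ with $\ell\in\mathcal Q$, $\ell=O_P(m^2)$ and $e\in\mathcal Q^\perp$.

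By assumption, $\mathcal Q^\perp=\operatorname{span}C^\circ$. Since $-\bar w\in\operatorname{ri}C^\circ$, we have $e/m^2\to-\bar w$, and $e\in C^\circ$ with probability tending to 1. Homogeneity gives $\partial\varphi(0)=C^\circ$. On this event, then,
$$\mu(y-\ell)=H\ell+\mu e\in H\ell+\partial\varphi(0)=\partial\varphi(\ell).$$
This means $P_\mu(y)=\ell$, and (3.2) holds. □

This version stores a bounded number of vectors and forms no matrix. Apart from the oracle and the projection onto $K$, it costs $O(n)$ operations per sample.

### 3.4. The general $\mathcal V$-step

The step (3.7) exploits only the boundary of $\operatorname{dom}\varphi$. We now exploit every failure of Lipschitz continuity of $\partial\varphi$. Let $D_\mu:=\mu(I-P_\mu)$. It is the gradient of the Moreau–Yosida regularization $\varphi_\mu$ of $\varphi$, and it is $\mu$-Lipschitzian and positively homogeneous.

The point of the next lemma is that the number of probes does not depend on the accuracy.

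**Lemma 3.6.** *Given $R,\varepsilon>0$, there are positive integers $\mu_1,\dots,\mu_n$ and points $y_1,\dots,y_n\in\mathbb Z^n$ such that, for $b,b'\in B(0,R)$,*

$$\max_i\|D_{\mu_i}(y_i+b)-D_{\mu_i}(y_i+b')\|\le3R\quad\Longrightarrow\quad\operatorname{dist}(b-b',\mathcal L)<\varepsilon .$$

*Proof.* Let $\mathcal R$ be the set of all rows of all Jacobians $\nabla D_\mu(y)$, where $\mu$ is a positive integer and $y$ is a differentiability point of $D_\mu$.

Suppose that $\langle\rho,\ell\rangle$ is bounded for $\rho\in\mathcal R$. By Rademacher's and Fubini's theorems, $D_\mu(\cdot+\ell)-D_\mu$ is then bounded, uniformly in $\mu$. The functions $d_\mu:=\varphi_\mu(\cdot+\ell)-\varphi_\mu$ are thus equi-Lipschitzian, and $d_\mu(-\ell)\le0\le d_\mu(0)$. A subsequence converges to a Lipschitzian $d$. Since $\varphi_\mu\uparrow\varphi$, we obtain (2.4), that is, $\ell\in\mathcal L$.

Consequently, the compact set
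$$\Omega:=\{\ell:\ \|\ell\|\le2R,\ \operatorname{dist}(\ell,\mathcal L)\ge\varepsilon\}$$
is covered by finitely many of the open sets $\{\ell:|\langle\rho,\ell\rangle|>4nR\}$, $\rho\in\mathcal R$. Among these finitely many rows, choose a basis $(\rho_i)$ of their span having maximal volume. By Cramer's rule, the other rows have coordinates in $[-1,1]$ in this basis. Hence $\max_i|\langle\rho_i,\ell\rangle|>4R$ on $\Omega$.

If $\rho_i$ is a row of $\nabla D_{\mu_i}(y)$, homogeneity gives, as $a\to+\infty$,
$$D_{\mu_i}(ay+b)=aD_{\mu_i}(y)+\nabla D_{\mu_i}(y)b+o(1),$$
uniformly for bounded $b$. Take $a$ large and let $y_i$ be a lattice point nearest to $ay$. If there are fewer than $n$ probes, add arbitrary ones. □

The method must find such probes without knowing $\varphi$, so it needs a way to recognize $\mathcal Q$. With $\gamma$ the standard Gaussian measure, define

$$J(y):=\int P(y+u)\,u^{T}\,\gamma(du),\qquad q(z,\ell):=\int\|J(y)z-\ell\|^2\,\gamma(dy).\tag{3.8}$$

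**Lemma 3.7.** *There is $c''$ such that $\operatorname{dist}(\ell,\mathcal Q)^2\le c''q(z,\ell)$ for all $z,\ell$. Moreover, $q(\ell'+H\ell',\ell)=\|\ell-\ell'\|^2$ for $\ell'\in\mathcal Q$.*

*Proof.* Integration by parts gives $J=\nabla P*\gamma$. Convolution with $\gamma$ is injective on bounded functions. Hence $q(z,\ell)=0$ exactly when $\nabla P\,z=\ell$ almost everywhere, that is, when $P(\cdot+az)=P+a\ell$ for all real $a$. This says that $(\ell,z-\ell)\in\mathcal T$.

The first assertion follows because a positive semidefinite quadratic form dominates a multiple of the squared distance to its kernel. The second follows from $J(y)(\ell'+H\ell')=\ell'$. □

**Algorithm 3.8.**

*Tabulation.* Take a net of the unit sphere with mesh $N^{-1/(8n)}$ and $O(N^{1/8})$ points. Evaluate $\widehat P_\mu$ on it for $\mu=1,\dots,M$. Let $\widetilde P_\mu(y)$ be $\|y\|$ times the value at a net point nearest to $y/\|y\|$. Put $\widetilde D_\mu:=\mu(I-\widetilde P_\mu)$, and define $\tilde q$ by (3.8) with $\widetilde P_1$ in place of $P$.

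*Design.* Let $\Lambda_m:=N^{-1}\mathbb Z^n\cap B(0,m^2)$. A *design of level $m$* consists of $n$ pairs $(\mu_i,y_i)$, with $\mu_i\in\{1,\dots,M\}$ and $y_i\in\mathbb Z^n\cap B(0,M)$, such that for all $b,b'\in\Lambda_m$

$$\max_i\|\widetilde D_{\mu_i}(y_i+b)-\widetilde D_{\mu_i}(y_i+b')\|\le2m^2\ \Longrightarrow\ \min_{\|z\|\le m^3}\tilde q(z,b-b')\le m^{-12}.\tag{3.9}$$

Select the largest $m\le M$ for which a design exists, and one such design. If there is none, the output is arbitrary.

*Execution.* Run Algorithm 3.3 on new samples, with this $m$ and the following $\mathcal V$-step. For $i=1,\dots,n$, compute
$$R_i:=\frac{\mu_i}t\big(p+ty_i-\operatorname{Prox}(p+ty_i,\mu_i,j_1)\big).$$
Let $\hat b$ minimize $\max_i\|R_i-\widetilde D_{\mu_i}(y_i+b)\|$ over $b\in\Lambda_m$, and set $p':=p-t\hat b$.

**Theorem 3.9.** *Assume (1.2), (1.3) and (3.1), and let the model satisfy $\mathcal Q=\mathcal L$. Then Algorithm 3.8 matches the empirical minimizer.*

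*Proof.* By Lemma 3.2(iii), with probability tending to 1,

$$\|\widetilde P_\mu(y)-P_\mu(y)\|\le M^{-20}\|y\|\quad\text{for all }y\text{ and }\mu=1,\dots,M.\tag{3.10}$$

On this event and for large $N$, we have $\|\widetilde D_\mu-D_\mu\|\le\frac12$ and $|\tilde q-q|=O(M^{-14})$ at all arguments occurring in (3.9).

*(a) The selected level tends to infinity.* Fix $m\ge2(1+\|H\|)$, and take the probes of Lemma 3.6 for $R=m^2$ and $\varepsilon=m^{-7}$. For large $N$ they respect the bounds by $M$. Under (3.10), the premise of (3.9) implies that of Lemma 3.6. Thus $b-b'$ is within $m^{-7}$ of its projection $\ell'$ onto $\mathcal L=\mathcal Q$.

The vector $z:=\ell'+H\ell'$ has norm at most $m^3$, and $q(z,b-b')\le m^{-14}$ by Lemma 3.7. These probes therefore form a design of level $m$ when $N$ is large. Hence the selected level tends to infinity in probability.

*(b) The $\mathcal V$-step satisfies (3.2).* Fix any sequence of outcomes of the tabulation satisfying (3.10), for which the selected $m$ tends to infinity. Put $b:=(p-\bar p)/t=O_P(m)$. By Lemmas 3.1(ii) and 3.2(ii),
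$$R_i=D_{\mu_i}(y_i+b)+O_P(\sqrt m).$$

With probability tending to 1, some $b^\circ\in\Lambda_m$ lies within $\sqrt n/N$ of $b$, and its residual $\max_i\|R_i-\widetilde D_{\mu_i}(y_i+b^\circ)\|$ is at most $m^2$. The residual of $\hat b$ is no larger. Then (3.9) applies to $(b^\circ,\hat b)$ and gives $q(z,b^\circ-\hat b)\le2m^{-12}$ for some $z$. By Lemma 3.7,
$$\operatorname{dist}(b^\circ-\hat b,\mathcal Q)=O(m^{-6}).$$
Since $(p'-\bar p)/t=b-\hat b$ and $\|b^\circ-\hat b\|\le2m^2$, this is (3.2).

*(c) Conclusion.* The tabulation uses a deterministic number $o(N)$ of samples. Removing them from $Z_N$ changes $\Psi(-Z_N)$ by $o_P(1)$, in view of (2.2). The remaining samples are independent of the tabulation. Theorem 3.4 therefore applies conditionally, along every sequence of outcomes considered in (b).

By (a), there are deterministic $m_N^-\to\infty$ such that (3.10) and $m\ge m_N^-$ hold with probability tending to 1. Convergence along every sequence of such outcomes is uniform convergence over them, and (1.1) follows. □

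*Remark 3.10.* The searches in Algorithm 3.8 are finite, but their size is exponential in $n$. Theorem 3.9 is a statement about the information supplied by the oracle. The exponents in this section were chosen for ease of proof. □

## 4. Examples of application

Assumption (1.3) is kept throughout. Its first two parts hold, for instance, when $F$ is the sum of a deterministic convex function and a random one that is almost surely differentiable at $\bar p$, with a square-integrable Lipschitz constant near $K$. In that case $G$ is taken to use a fixed subgradient selection for the deterministic term.

### 4.1. Functions with a $\mathcal U$-Hessian

Make the assumptions of Theorem 4.7 of [10]: $0\in\operatorname{ri}\partial f(\bar p)$, and the $\mathcal U$-Lagrangian $L_{\mathcal U}$ has a positive definite generalized Hessian $H_{\mathcal U}$ at $0$. The definition of $L_{\mathcal U}$ and [10, Proposition 2.4] give, for some $\eta>0$,

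$$f_r(u\oplus v)\ge\max\Big\{\frac{L_{\mathcal U}(ru)-L_{\mathcal U}(0)}{r^2},\ \frac{\eta\|v\|}r\Big\}.$$

By [10, Corollary 3.5], the first term is attained at some $v=v_r\to0$. The model is therefore $\frac12\langle H_{\mathcal U}u,u\rangle$ on $\mathcal U$ and $+\infty$ elsewhere, so $\mathcal Q=C=\mathcal U$. With $M$ as in (3.1), Theorem 3.5 yields

$$\sqrt N(p_N-\bar p)\longrightarrow\mathcal N\big(0,\ H_{\mathcal U}^{-1}\Sigma_{\mathcal{UU}}H_{\mathcal U}^{-1}\big)\oplus0\quad\text{in law}.$$

No active manifold is assumed, and the method uses neither $\mathcal U$ nor $H_{\mathcal U}$.

### 4.2. Exact penalty

Exact penalty functions of smooth convex programs are particular cases of

$$f=\max\{\psi_1,\dots,\psi_k\},\qquad\psi_i\text{ convex and }C^2.\tag{4.1}$$

Such an $f$ is twice epi-differentiable [16, Theorem 13.14 and Example 13.16]. The epi-limit of $f_r$ is $+\infty$ outside the critical cone $C=\{y:f'(\bar p;y)=0\}$, and on this cone

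$$\varphi(y)=\max_{\alpha}\ \frac12\sum_i\alpha_i\langle\nabla^2\psi_i(\bar p)y,y\rangle.\tag{4.2}$$

Here $\alpha$ ranges over the polytope of convex weights on the active indices with $\sum_i\alpha_i\nabla\psi_i(\bar p)=0$.

**Theorem 4.1.** *Assume (1.2) and (1.3), and let $f$ of (4.1) have quadratic growth at $\bar p$.*

(i) *$f$ has a model, and $\mathcal Q=\mathcal L$.*

(ii) *If the $\nabla^2\psi_i$ are Hölder continuous near $\bar p$, then Algorithm 3.8 with $M=\lceil\log N\rceil$ matches the empirical minimizer.*

(iii) *If in addition the multiplier $\alpha$ is unique, so does the explicit method of Theorem 3.5.*

*Proof.* (i) Quadratic growth makes $\varphi$ positive away from $0$. Let $\ell\in\mathcal L$ and $y\in C$. By (2.5), the second differences of the convex function $a\mapsto\varphi(y+a\ell)$ are bounded by a constant times the square of the step. This function is therefore differentiable. By (4.2), it is also the maximum of finitely many polynomials of degree at most 2.

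Suppose that it passes from one polynomial to a different one at some point. Their difference has a double zero there, so it has the same strict sign on both sides. This is impossible, since each polynomial is maximal on one side. The function is thus a single polynomial, and its coefficient of $a^2$ is $\lim_{a\to+\infty}\varphi(y/a+\ell)=\varphi(\ell)$. We can write
$$\varphi(y+a\ell)=\varphi(y)+a\beta(y)+a^2\varphi(\ell).$$
Then $\varphi+a\beta$ is convex on $C$ for every real $a$. Letting $a\to\pm\infty$ shows that $\beta$ is affine on $C$. Hence $\ell\in\mathcal Q$.

(ii) Replace each $\psi_i$ by its second-order Taylor polynomial at $\bar p$. The resulting maximum is convex, semialgebraic and minimal at $\bar p$. It differs from $f$ by $O(\|x-\bar p\|^{2+\delta})$ for some $\delta>0$, so it has the same model. The two proximal points of $\bar p+y$ lie within $\|y\|$ of $\bar p$. By strong convexity of the proximal objective, they differ by $O(\|y\|^{1+\delta/2})$. Thus $f$ has a Hölder remainder, and Theorem 3.9 applies.

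(iii) Here $\varphi$ is a quadratic form restricted to $C$, so $\mathcal Q=C\cap-C$. □

For example, $f(x)=x_1^2+x_2^2+|x_1x_2|$ has $C=\mathbb R^2$ and $\mathcal Q=\mathcal L=\{0\}$. It is covered by Theorem 3.9 but not by Theorem 3.5.

### 4.3. Eigenvalue optimization

Let $f=\lambda_1\circ A$ be the largest eigenvalue of an affine symmetric matrix function, with quadratic growth at $\bar p$. By the formula of [18] and the chain rule of [13], $f$ has a model. On the critical cone it is a maximum of quadratic forms, one for each matrix multiplier, and elsewhere it is $+\infty$. The remainder is Hölder because $f$ is semialgebraic. If the multiplier is unique, then $\mathcal Q=C\cap-C$, and Theorem 3.5 applies whether or not strict complementarity holds.

In general, however, infinitely many forms are needed, and Theorem 4.1(i) does not extend.

**Example 4.2.** On $\mathbb R^2$, take
$$A(x)=\begin{pmatrix}0&E(x)\\E(x)^T&-I\end{pmatrix},\qquad E(x)=\begin{pmatrix}2x_1&3x_2\\x_2&0\end{pmatrix}.$$
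The square of the largest singular value of $E(x)$ is
$$\varphi(x)=\Big(\sqrt{x_1^2+x_2^2}+\sqrt{x_1^2+4x_2^2}\Big)^2,$$
and $f=\frac12(\sqrt{1+4\varphi}-1)$. Thus $\varphi$ is the model of $f$ at $0$. It is homogeneous and smooth away from $0$, so $\nabla\varphi$ is Lipschitzian and $\mathcal L=\mathbb R^2$. It is not a quadratic form, so $\mathcal Q\ne\mathbb R^2$.

Moreover, $\nabla f$ is Lipschitzian on bounded sets. Proposition 5.1 below therefore applies to the translates of this very function, and no method matches the empirical minimizer on all of them. □

## 5. A necessary and sufficient condition

We now show that a direction in $\mathcal L\setminus\mathcal Q$ is an obstruction for every method. After a translation, we may assume $0\in\operatorname{int}K$.

**Proposition 5.1.** *Let $f^0$ be a differentiable convex function, minimal at $0$, with model $\varphi$, and let $\ell\notin\mathcal Q$. Let $I_0$ be a compact interval such that $a\ell\in\operatorname{int}K$ for $a\in I_0$. Put $f^a:=f^0(\cdot-a\ell)$, and suppose that for some $\kappa>0$*

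$$\|\nabla f^a(x)-\nabla f^{a'}(x)\|\le\kappa|a-a'|\qquad(x\in K,\ a,a'\in I_0).\tag{5.1}$$

*Consider the problems $F^a(x,\omega):=f^a(x)+\langle\omega,x\rangle$, with $\omega$ standard Gaussian. Then every method fails to satisfy (1.1) for almost every $a\in I_0$.*

*Proof.* *(a) No translation of the graph fits.* The function $\chi(y,\sigma):=\|P(y+\sigma)-y\|$ is 1-Lipschitzian in each variable and vanishes exactly on $\mathcal G$.

Fix $e\in\mathbb R^n$, and suppose that $\chi(\Psi(s)-\ell,s-e)=0$ for almost every $s$. Then $\nabla h(s-e)=\nabla h(s)-\ell$ almost everywhere, so $h(\cdot-e)=h-\langle\ell,\cdot\rangle+\text{const}$. Conjugation gives $\ell\in\mathcal Q$, which is excluded.

By the Lipschitz property of $\chi$ and compactness of $B(0,\kappa)$, there is therefore $\eta>0$ such that, for all $\|e\|\le\kappa$, the set
$$A_e:=\{s\in B(0,1/\eta):\ \chi(\Psi(s)-\ell,s-e)>3\eta\}$$
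has Lebesgue measure at least $\eta$.

*(b) Two neighboring problems.* Let $\mathbb P_a$ be the law of the whole run on problem $a$. Define the following function of the run and the following event:
$$Z^a:=t\sum_k(Y_k-\nabla f^a(x_k)),\qquad\mathcal E_a:=\Big\{\Big\|\frac{p_N-a\ell}t-\Psi(-Z^a)\Big\|\le\eta\Big\}.$$
Under $\mathbb P_a$, we have $Z^a=Z_N$. By Proposition 2.4, (1.1) for problem $a$ implies $\mathbb P_a(\mathcal E_a^c)\to0$.

Suppose that $a':=a+t\in I_0$. Then $Z^{a'}=Z^a+\Delta$, where
$$\Delta:=t\sum_k\big(\nabla f^a(x_k)-\nabla f^{a'}(x_k)\big).$$
By (5.1), each of the $N$ terms of $\Delta$ has norm at most $\kappa/N$. On $\mathcal E_a\cap\mathcal E_{a'}$, the vector $\Psi(-Z^a)-\ell$ is within $2\eta$ of $\Psi(-Z^{a'})$. Hence
$$\chi(\Psi(-Z^a)-\ell,\,-Z^a-\Delta)\le2\eta .$$

Let $\varepsilon:=\min\{\eta/\kappa,1/2\}$, and let $\Delta'$ be the sum of the first $j:=N-\lfloor\varepsilon N\rfloor$ terms of $\Delta$. Then $\|\Delta'\|\le\kappa$ and $\|\Delta-\Delta'\|\le\eta$, so

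$$-Z^a\notin A_{\Delta'}\quad\text{on }\mathcal E_a\cap\mathcal E_{a'}.\tag{5.2}$$

*(c) The last samples cannot be anticipated.* Under $\mathbb P_a$, condition on the method's own randomness and on the first $j$ answers. This fixes $\Delta'$. The vector $Z^a$ is then Gaussian with covariance $(\lfloor\varepsilon N\rfloor/N)I$. With probability at least $1/2$, its conditional mean has norm at most $\sqrt{2n}$. Its conditional density on $B(0,1/\eta)$ is then bounded below, uniformly in $a$ and in large $N$.

Consequently $\mathbb P_a(-Z^a\in A_{\Delta'})\ge\beta$ for some fixed $\beta>0$, and (5.2) gives
$$\mathbb P_a(\mathcal E_a^c)+\mathbb P_a(\mathcal E_{a'}^c)\ge\beta .$$

At each query, the Gaussian means for $a$ and $a'$ differ by at most $\kappa t$. The likelihood ratio $d\mathbb P_a/d\mathbb P_{a'}$ therefore has second moment at most $\exp(\kappa^2)$ under $\mathbb P_{a'}$. The Cauchy–Schwarz inequality gives $\mathbb P_a(\mathcal E^c_{a'})^2\le\exp(\kappa^2)\,\mathbb P_{a'}(\mathcal E^c_{a'})$. Thus, for some fixed $\beta'>0$ and all large $N$,

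$$\mathbb P_a(\mathcal E_a^c)+\mathbb P_{a+t}(\mathcal E_{a+t}^c)\ge\beta'.\tag{5.3}$$

*(d) Integration over $a$.* We finish as in the classical arguments on superefficiency [19, §8.6]. Let $I_1$ be the measurable set of those $a\in I_0$ with $\mathbb P_a(\mathcal E^c_a)\to0$. Integrate (5.3) over $I_1\cap(I_1-t)$. The integral of the left-hand side tends to $0$ by dominated convergence. The measure of the domain tends to that of $I_1$. Hence $I_1$ is null. □

**Theorem 5.2.** *Let $\varphi$ be a closed convex function on $\mathbb R^n$, positively homogeneous of degree 2 and vanishing exactly at $0$. The following statements are equivalent.*

(i) *$\mathcal Q=\mathcal L$.*

(ii) *Some method, which may depend on $\varphi$, matches the empirical minimizer on every problem that satisfies (1.2) and (1.3) and has the model $\varphi$ with a Hölder remainder.*

(iii) *Algorithm 3.8, with $M=\lceil\log N\rceil$, does so.*

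*Proof.* Theorem 3.9 shows that (i) implies (iii), and (iii) implies (ii). Suppose that there is $\ell\in\mathcal L\setminus\mathcal Q$. We disprove (ii) by applying Proposition 5.1 to
$$f^0:=\big(h+\tfrac13\|\cdot\|^3\big)^*.$$

This function is finite and differentiable, since its conjugate is strictly convex and superlinear. It is minimal at $0$, where it vanishes. Its gradient is characterized by

$$s=\nabla f^0(x)\iff s\in\partial\varphi(x-\|s\|s).\tag{5.4}$$

Let $x$ be the proximal point of $y$ for $f^0$, and put $s:=y-x$, so that $\|s\|\le\|y\|$. By (5.4), $x-\|s\|s=P(y-\|s\|s)$. Therefore $\|x-P(y)\|\le2\|y\|^2$. Thus $f^0$ has the model $\varphi$, with remainder $\theta(r)=r$.

It remains to check (5.1). Let $s:=\nabla f^0(x)$ and $s':=\nabla f^0(x+a\ell)$. By (5.4) and Proposition 2.3(iii), $s'-e\in\partial\varphi(x-\|s'\|s')$ for some $e$ with $\|e\|\le\kappa|a|$. Put $\delta:=\|s\|s-\|s'\|s'$. Monotonicity of $\partial\varphi$ gives
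$$\langle s-s',\delta\rangle\le\|e\|\,\|\delta\|.$$
On the other hand, the identity
$$2\delta=(\|s\|+\|s'\|)(s-s')+(\|s\|-\|s'\|)(s+s')$$
shows that
$$\langle s-s',\delta\rangle\ge\tfrac12(\|s\|+\|s'\|)\|s-s'\|^2,\qquad\|\delta\|\le(\|s\|+\|s'\|)\|s-s'\|.$$
Hence $\|s-s'\|\le2\kappa|a|$, which is (5.1) with the constant $2\kappa$. □

*Remark 5.3.* The obstruction can also be expressed through limit laws alone. In the problems of Proposition 5.1, tilt the objective by $-t\langle s,\cdot\rangle$. The normalized empirical minimizer then converges in law to $\Psi(s-Z)$, with $Z$ standard Gaussian. Suppose that a method has these same limit laws for all $s$, and let $(X,Z)$ be a joint limit of its normalized output and $Z_N$ at $s=0$. The Gaussian change of measure gives
$$\mathbb E\big[\psi(X)e^{-\langle s,Z\rangle}\big]=\mathbb E\big[\psi(\Psi(-Z))e^{-\langle s,Z\rangle}\big]$$
for all $s$ and all bounded continuous $\psi$. Uniqueness of Laplace transforms forces $X=\Psi(-Z)$, which is (1.1). For almost every $a$, therefore, a method cannot even have the limit laws of the empirical minimizer under all local tilts. □

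## 6. Conclusion

We have worked with finite convex functions, noise satisfying (1.3), and a prescribed bound on the remainder. In this setting, the comparison between stochastic approximation and empirical minimization at the rate $N^{-1/2}$ is decided by two subspaces.

– Modulo $\mathcal L$, the minimum point can be located with a vanishing fraction of the samples. This is the $\mathcal V$-step.

– Along $\mathcal Q$, a Newton step cancels the remaining error. This is the $\mathcal U$-step, and it requires no explicit Hessian.

– When $\mathcal Q=\mathcal L$, the two steps reproduce the empirical minimizer, including its non-Gaussian limits. Otherwise no method does so on all problems with that model.

– Finite maxima of convex $C^2$ functions with quadratic growth always satisfy the condition. Maximum eigenvalue functions need not.

We have not treated minima with a convergence rate other than $N^{-1/2}$, or noise that is discontinuous at $\bar p$. We also do not know whether the general $\mathcal V$-step can be carried out with work polynomial in $n$.
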